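\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\Tdet}{T_{\mathrm{det}}}

\title{A short proof of the trade-off between reconstruction loss\\ and feature alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In domain generalization (DG), a representation should look alike across domains and still retain its input. Nguyen, Lyu, Ishwar, Scheutz, and Aeron relate these two goals by the following theorem: for a convex divergence, the least domain discrepancy available under a reconstruction budget is a non-increasing and convex function of the budget. We obtain both properties from one inequality, proved in a few lines from the definitions. The argument is a reduced form of the classical mixing argument. It works on arbitrary spaces and uses neither optimal encoders nor auxiliary results. Like the original proof, it reads encoders as randomized and convexity as joint, and we show by example that the theorem is false if either reading is dropped. We also prove that the conclusion does hold for deterministic encoders in the usual classification setting.
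\end{abstract}

\section{Introduction}

Domain generalization (DG) asks for a predictor that is trained on seen domains and performs well on a domain from which no data is available. A standard strategy is to encode the input so that the domains become hard to tell apart \cite{ganin}. Such an encoder may discard information about the label \cite{johansson}, and one remedy is to require that the input can be approximately decoded from its representation \cite{barycentric}.

Nguyen \textit{et al.} \cite{source} study the two requirements together and state two main results. The first is a lower bound on the information that the representation carries about the label, and it is immediate from the definitions. The second is the trade-off theorem that gives their paper its title: the reconstruction-alignment function $T(\gamma)$ is non-increasing and convex. Its proof takes more than twenty numbered lines and depends on an encoder whose existence is asserted in a footnote.

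This paper gives a shorter and complete proof of the trade-off theorem. The contributions are the following:
\begin{enumerate}
\item We derive monotonicity and convexity from a single inequality, for arbitrary spaces, distortion functions, decoders, and jointly convex divergences [Proposition~\ref{prop:2}].
\item We show that randomized encoders and joint convexity, both used implicitly in \cite{source}, cannot be dispensed with [Examples~\ref{ex:det} and~\ref{ex:sep}].
\item We prove the theorem for deterministic encoders when the labels are finite in number, the inputs have densities, the distortion is quadratic, and the divergence is stable under quantization [Proposition~\ref{prop:3}].
\end{enumerate}

Section~\ref{sec:related} reviews earlier proofs. Sections~\ref{sec:problem} and~\ref{sec:pre} fix the notation and definitions. Section~\ref{sec:main} states the main results, Section~\ref{sec:practical} treats deterministic encoders, and Section~\ref{sec:conclusion} concludes. Examples and proofs are in the appendices. The proof of the trade-off theorem is Appendix~\ref{apd:2}, which is independent of the others.

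\section{Related work}
\label{sec:related}

Earlier proofs of such trade-offs fall into two groups: (a) those modelled on rate-distortion theory, and (b) those that treat a general convex program. The first group begins with the convexity of the rate-distortion function \cite[Lemma 10.4.1]{cover}. There, monotonicity comes from nested feasible sets and convexity from mixing two optimal channels. Nguyen \textit{et al.} \cite{source} follow this pattern, as do Lyu \textit{et al.} \cite[Theorem 1]{validation}, with classification risk in place of reconstruction loss, and Sener and Koltun \cite[Proposition B.2]{sener}, for a penalty-distortion function. The perception-distortion theorem of Blau and Michaeli \cite[Theorem 3]{blau} is a close precursor of the statement considered here, and it is already formulated over conditional distributions. The second group establishes that the value of a convex program is a convex and non-increasing function of the constraint level; see Luenberger \cite[Section 8.3]{luenberger} and Rockafellar \cite[Section 29]{rockafellar}. Averaging two feasible points is the idea behind both groups. It is also the idea behind our proof, and we do not claim it as new.

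Deterministic encoders behave differently. Gy\"orgy and Linder \cite{gyorgy} determined the entropy-distortion curve of deterministic quantizers for a uniform source, and it is not convex. Example~\ref{ex:det} carries this phenomenon over to DG. In the positive direction, Dvoretzky, Wald, and Wolfowitz \cite{dww} used an extension of Lyapunov's theorem \cite{lyapunov} to remove randomization from atomless decision problems. Chamon \textit{et al.} \cite{chamon} splice two predictors along a set given by Lyapunov's theorem to obtain convexity in constrained learning. Proposition~\ref{prop:3} combines this splicing with a quantization step.

\section{Problem Formulation}
\label{sec:problem}

\subsection{Notations}

The input $X$, the label $Y$, and the representation $Z$ take values in measurable spaces $\mathcal X$, $\mathcal Y$, and $\mathcal Z$. The seen and unseen domains are given by two laws $p^{(s)}$ and $p^{(u)}$ of $(X,Y)$. An \emph{encoder} is a Markov kernel $f(dz\,|\,x)$ from $\mathcal X$ to $\mathcal Z$. In domain $i\in\{s,u\}$, it gives $(X,Y,Z)$ the law $p^{(i)}(dx,dy)\,f(dz\,|\,x)$, and $I^{(i)}$ is mutual information under this law. An encoder is \emph{deterministic} if it is given by a measurable map, in which case we write $Z=f(X)$.

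A \emph{decoder} is a measurable map $\theta:\mathcal Z\to\mathcal X$, and a \emph{distortion function} is a measurable map $\ell:\mathcal X\times\mathcal X\to[0,\infty]$. A \emph{divergence} assigns a value $D(a\|b)\in[0,\infty]$ to each pair of laws on $\mathcal Y\times\mathcal Z$. It is \emph{jointly convex} if it is a convex function of the pair $(a,b)$. We set $\inf\emptyset=+\infty$.

\subsection{Problem formulation}

We fix the two domains, $\ell$, $D$, and $\theta$, and ask how the best alignment depends on the permitted reconstruction loss.

Our conventions are those on which the proof in \cite{source} relies. That paper writes encoders as maps, but its proof needs an encoder whose law of $(X,Z)$ is a mixture of the laws induced by $f_1$ and $f_2$. Under a proper mixture, $Z$ given $X=x$ takes both values $f_1(x)$ and $f_2(x)$. The required encoder is therefore randomized wherever these differ, and pointwise interpolation of the two maps does not produce it. Similarly, the hypothesis in \cite{source} that $D$ is convex in both variables is applied there as joint convexity. Appendix~\ref{apd:examples} shows that the general statement is false for deterministic encoders and false for separately convex divergences.

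\section{Preliminary}
\label{sec:pre}

The definitions below, and Definition~\ref{def:T}, are those of \cite{source}. We write infima and suprema, so that no extremum has to be attained.

\subsection{Measure of domain discrepancy}

\begin{definition}[Domain discrepancy]
The discrepancy of an encoder $f$ is $K(f)=D\big(P^{(u)}_f\,\|\,P^{(s)}_f\big)$, where $P^{(i)}_f$ is the law of $(Y,Z)$ in domain $i$:
\begin{equation}
\label{eq:P}
P^{(i)}_f(B)=\iint \mathbf 1_B(y,z)\,f(dz\,|\,x)\,p^{(i)}(dx,dy).
\end{equation}
\end{definition}

\subsection{Measure of reconstruction loss}

\begin{definition}[Reconstruction loss]
The reconstruction loss of an encoder $f$ and a decoder $\theta$ is
\begin{equation}
\label{eq:R}
R(f,\theta)=\iint \ell(x,\theta(z))\,f(dz\,|\,x)\,p^{(u)}(dx,dy).
\end{equation}
\end{definition}

The next definition is needed only for Proposition~\ref{prop:1}. In both, the mutual informations are taken to be finite, so that their differences make sense.

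\begin{definition}[Information gaps]
For $\epsilon,\gamma\in[0,\infty]$, put
\begin{align*}
W(\epsilon)&=\sup_{f:\,K(f)\le\epsilon}\big|I^{(u)}(Y;Z)-I^{(s)}(Y;Z)\big|,\\
Q(\gamma)&=\sup_{f,\theta:\,R(f,\theta)\le\gamma}\big[I^{(u)}(Y;X)-I^{(u)}(Y;Z)\big].
\end{align*}
\end{definition}

\section{Main results}
\label{sec:main}

For completeness we first record the information bound. Its original proof is already immediate, and we claim no improvement on it.

\begin{proposition}[Proposition 1 of \cite{source}]
\label{prop:1}
Every encoder $f$ and decoder $\theta$ satisfy
\[
I^{(u)}(Y;Z)\ge\max\Big\{I^{(s)}(Y;Z)-W\big(K(f)\big),\ I^{(u)}(Y;X)-Q\big(R(f,\theta)\big)\Big\}.
\]
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{apd:1}.
\end{proof}

The first bound rewards a small $K(f)$ and the second a small $R(f,\theta)$. The following function measures how far the two can be lowered together.

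\begin{definition}[Reconstruction-alignment function]
\label{def:T}
For a fixed decoder $\theta$ and $\gamma>0$, put
\[
T(\gamma)=\inf\{K(f):R(f,\theta)\le\gamma\}.
\]
The same infimum over deterministic encoders is denoted by $\Tdet(\gamma)$.
\end{definition}

\begin{proposition}[Main result; Proposition 2 of \cite{source}]
\label{prop:2}
Let $D$ be jointly convex. For all $\gamma_1,\gamma_2>0$ and $\lambda\in(0,1)$,
\begin{equation}
\label{eq:main}
T(\gamma)\le\lambda T(\gamma_1)+(1-\lambda)T(\gamma_2)
\qquad\text{whenever}\quad\gamma\ge\lambda\gamma_1+(1-\lambda)\gamma_2 .
\end{equation}
In particular, $T$ is non-increasing and convex.
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{apd:2}.
\end{proof}

The proof averages the encoders themselves and leaves the budget $\gamma$ in \eqref{eq:main} free. This removes four steps from the proofs in \cite{source,validation}:
\begin{enumerate}
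\item the separate argument for monotonicity;
\item the choice of two optimal encoders, whose existence is assumed there;
\item the mixing of joint laws in each domain, their factorization through $p(Y|X)$, and the recovery of one encoder that induces both mixtures;
\item the evaluation of $T$ at an intermediate loss $\gamma_\lambda$, followed by an appeal to monotonicity.
\end{enumerate}
One could also check that Definition~\ref{def:T} is a convex program and then reproduce the two general propositions of \cite[Section 8.3]{luenberger}. Relative to that route the saving is small: the mechanism is the same, and two arguments become one.

The proof uses $R$ only through the fact that it is affine in $f$. It therefore applies unchanged to the reconstruction loss on a seen domain. It also applies to the risk of a fixed classifier, which gives \cite[Theorem 1]{validation} for randomized encoders.

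\section{Practical Setting}
\label{sec:practical}

Trained encoders are usually deterministic, and neither Proposition~\ref{prop:2} nor the argument in \cite{source} shows that $\Tdet$ is convex. The next result shows that it is convex under standard assumptions for classification. It is a supplement and plays no part in the proof of Proposition~\ref{prop:2}. For a measurable $q:\mathcal Z\to\mathcal Z$ and a law $a$ of $(Y,Z)$, write $qa$ for the law of $(Y,q(Z))$.

\begin{proposition}[Deterministic encoders]
\label{prop:3}
Let $\mathcal X\subseteq\mathbb R^d$ and $\mathcal Z\subseteq\mathbb R^m$ be Borel sets, let $\mathcal Y$ be finite, let $X$ have a Lebesgue density in both domains, and let $\ell(x,x')=\|x-x'\|^2$. Suppose that $D$ is jointly convex and that, for some constant $C\ge0$ and all $a$, $b$, $q$, and $\delta>0$,
\begin{equation}
\label{eq:stable}
D(qa\,\|\,qb)\le D(a\,\|\,b)+C\delta
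\qquad\text{whenever}\quad\sup_z\|q(z)-z\|\le\delta .
\end{equation}
Then $\Tdet$ is non-increasing and convex for every decoder $\theta$.
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{apd:3}.
\end{proof}

The Kullback--Leibler (KL) divergence, total variation, and all other Csisz\'ar divergences satisfy \eqref{eq:stable} with $C=0$, by data processing. The $1$-Wasserstein distance for the metric $\mathbf 1\{y\ne y'\}+\|z-z'\|$ satisfies it with $C=2$, by the triangle inequality. All of these are jointly convex. Example~\ref{ex:det} shows that neither the finiteness of $\mathcal Y$ nor the existence of densities can simply be omitted.

\section{Conclusions}
\label{sec:conclusion}

Both parts of the reconstruction-alignment theorem are cases of one inequality, obtained by averaging two feasible encoders. In full generality the theorem requires randomized encoders and a jointly convex divergence. In the classification setting of Proposition~\ref{prop:3}, the input itself supplies the randomness, and the theorem holds for deterministic encoders too.

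\appendix

\section{Deterministic encoders or separate convexity are not sufficient}
\label{apd:examples}

The two examples below show that each convention of Section~\ref{sec:problem} is needed. Both use $\ell(x,x')=(x-x')^2$.

\begin{example}[Deterministic encoders are not enough]
\label{ex:det}
Take $\mathcal X=\mathcal Y=\mathcal Z=[0,1]$ and $\theta(z)=\mathbf 1\{z>1/2\}$, and let $D$ be the KL divergence in bits. Let $X$ be uniform in both domains. In the unseen domain let $Y=X$, and in the seen domain let $Y$ be an independent copy of $X$. Then $P^{(u)}_f$ is the law of $(X,Z)$ and $P^{(s)}_f$ is the product of its marginals, so $K(f)=I(X;Z)$.

Let $f$ be deterministic, and let $\alpha$ be the Lebesgue measure of $A=\{x:\theta(f(x))=1\}$. With $H_2$ the binary entropy function,
\[
K(f)\ge I(X;\theta(Z))=H_2(\alpha),
\qquad
R(f,\theta)=\frac13+\int_A(1-2x)\,dx\ge\frac13-\alpha(1-\alpha).
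\]
Both bounds are attained by $f=\mathbf 1_{(1-\alpha,1]}$. For $\beta\in[0,1/2]$, the constraint $R(f,\theta)\le\frac13-\beta(1-\beta)$ forces $\alpha\in[\beta,1-\beta]$. Hence
\[
\Tdet\Big(\frac13-\beta(1-\beta)\Big)=H_2(\beta).
\]
The choices $\beta=\frac12$ and $\beta=0$ give $\Tdet(\frac1{12})=1$ and $\Tdet(\frac13)=0$. Since $\frac7{48}=\frac34\cdot\frac1{12}+\frac14\cdot\frac13$, convexity would require $\Tdet(\frac7{48})\le\frac34$. But $\beta=\frac14$ gives
\[
\Tdet\Big(\frac7{48}\Big)=2-\frac34\log_23>\frac34,
\]
because $3^3<2^5$. Thus $\Tdet$ is not convex, although $X$ has a density.

The same construction with $\mathcal X=\mathcal Y=\mathcal Z=\{0,1\}$ has finitely many labels. The pair $(R,K)$ equals $(0,1)$ for the identity, $(\frac12,0)$ for the two constant maps, and $(1,1)$ for the flip. So $\Tdet$ equals $1$ on $(0,\frac12)$ and $0$ on $[\frac12,\infty)$, and again it is not convex.
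\end{example}

\begin{example}[Separate convexity is not enough]
\label{ex:sep}
Take $\mathcal X=\mathcal Y=\mathcal Z=\{0,1\}$ and $\theta(z)=z$. Let $X=0$ in both domains, with $Y=1$ in the unseen domain and $Y=0$ in the seen domain. Put $\varphi(a)=a(Y=1,Z=0)$, $\psi(a)=1+a(Z=1)$, and
\[
D(a\|b)=\|a-b\|_1+\big|\varphi(a)\psi(b)-\varphi(b)\psi(a)\big|.
\]
This divergence vanishes exactly when $a=b$. It is convex in each argument separately, since $\varphi$ and $\psi$ are affine. An encoder with $f(\{1\}\,|\,0)=t$ has $R(f,\theta)=t$ and $K(f)=2+(1-t)(1+t)=3-t^2$. Therefore $T(\gamma)=3-\gamma^2$ on $(0,1]$, which is not convex.
\end{example}

\section{Proof of Proposition~\ref{prop:1}}
\label{apd:1}

The encoder $f$ is admissible in the supremum that defines $W(K(f))$, so $W(K(f))\ge I^{(s)}(Y;Z)-I^{(u)}(Y;Z)$. Likewise, $(f,\theta)$ is admissible for $Q(R(f,\theta))$, so $Q(R(f,\theta))\ge I^{(u)}(Y;X)-I^{(u)}(Y;Z)$. Rearranging gives the two bounds. \qed

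\section{Proof of Proposition~\ref{prop:2}}
\label{apd:2}

Take any encoders $f_1,f_2$ with $R(f_j,\theta)\le\gamma_j$. (If there is no such pair, the right side of \eqref{eq:main} is $+\infty$.) The kernel $f=\lambda f_1+(1-\lambda)f_2$ is again an encoder. The integrals \eqref{eq:P} and \eqref{eq:R} are linear in the kernel, so $R(f,\theta)\le\lambda\gamma_1+(1-\lambda)\gamma_2\le\gamma$ and $P^{(i)}_f=\lambda P^{(i)}_{f_1}+(1-\lambda)P^{(i)}_{f_2}$ in both domains. By the definition of $T$ and the joint convexity of $D$,
\[
T(\gamma)\le K(f)\le\lambda K(f_1)+(1-\lambda)K(f_2).
\]
Taking the infimum over $f_1$ and $f_2$ gives \eqref{eq:main}. The case $\gamma_1=\gamma_2$ is monotonicity, and the case $\gamma=\lambda\gamma_1+(1-\lambda)\gamma_2$ is convexity. \qed

\section{Proof of Proposition~\ref{prop:3}}
\label{apd:3}

We use Lyapunov's theorem \cite{lyapunov} in the following form: if $E\subseteq\mathbb R^d$ is Borel, $v:E\to\mathbb R^n$ is Lebesgue integrable, and $t\in[0,1]$, then some Borel set $A\subseteq E$ satisfies $\int_A v\,dx=t\int_E v\,dx$.

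Monotonicity holds because the feasible set grows with $\gamma$. For convexity, fix $0<\gamma_1<\gamma_2$ and $\lambda\in(0,1)$, and put $\gamma=\lambda\gamma_1+(1-\lambda)\gamma_2$. Take deterministic $f_1,f_2$ with $R(f_j,\theta)\le\gamma_j$ and $K(f_j)<\infty$. If there is no such pair, some $\Tdet(\gamma_j)$ is infinite and there is nothing to prove. Fix $t\in(\lambda,1)$ and $\delta>0$.

First, we quantize. Partition $\mathbb R^{m+d}$ into countably many cubes of diameter $\delta$, and pull this partition back to $\mathcal Z$ by the map $z\mapsto(z,\theta(z))$. Let $q$ send each non-empty part to one of its own points. Then $q$ is measurable, has countable range, and changes each of $z$ and $\theta(z)$ by at most $\delta$. For $h_j=q\circ f_j$, Minkowski's inequality and \eqref{eq:stable} give
\begin{equation}
\label{eq:quant}
R(h_j,\theta)\le(\sqrt{\gamma_j}+\delta)^2,\qquad K(h_j)\le K(f_j)+C\delta .
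\end{equation}

Next, we splice. Write $p^{(i)}(x,y)$ for the density of the measure $B\mapsto p^{(i)}(X\in B,Y=y)$, and $p^{(u)}(x)$ for the density of $X$ in the unseen domain. Let $v(x)$ be the vector with the $2|\mathcal Y|+2$ integrable coordinates
\[
p^{(i)}(x,y)\quad(i\in\{s,u\},\ y\in\mathcal Y),
\qquad
p^{(u)}(x)\,\ell\big(x,\theta(h_j(x))\big)\quad(j=1,2).
\]
The level sets $E$ of the pair $(h_1,h_2)$ form a countable Borel partition of $\mathcal X$. In each of them choose a Borel set $A_E\subseteq E$ with $\int_{A_E}v\,dx=t\int_E v\,dx$. Define the deterministic encoder $h$ to be $h_1$ on $\bigcup_E A_E$ and $h_2$ elsewhere.

Both $h_1$ and $h_2$ are constant on each $E$. For each domain and label, $h$ sends the fraction $t$ of the mass of $E$ to the value of $h_1$ and the rest to the value of $h_2$. The last two coordinates of $v$ give the same proportions for the loss. Summing over $E$, we get
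\begin{equation}
\label{eq:splice}
P^{(i)}_h=tP^{(i)}_{h_1}+(1-t)P^{(i)}_{h_2},
\qquad
R(h,\theta)=tR(h_1,\theta)+(1-t)R(h_2,\theta).
\end{equation}

Finally, $t>\lambda$ implies $t\gamma_1+(1-t)\gamma_2<\gamma$. By \eqref{eq:quant} and \eqref{eq:splice}, $R(h,\theta)\le\gamma$ for all sufficiently small $\delta$. For such $\delta$, joint convexity gives
\[
\Tdet(\gamma)\le K(h)\le tK(f_1)+(1-t)K(f_2)+C\delta .
\]
Let $\delta\downarrow0$, then let $t\downarrow\lambda$, and take the infimum over $f_1$ and $f_2$. This yields $\Tdet(\gamma)\le\lambda\Tdet(\gamma_1)+(1-\lambda)\Tdet(\gamma_2)$. \qed

\end{document}
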